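# Discovering Reliable Dependencies among Noise Attributes: Search Cost and Conditional Optimality of the Specialization Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reliable fraction of information is maximized by branch-and-bound, for which Mandros, Boley and Vreeken introduced the specialization bound. We ask how much further this pruning can be improved. We study tables with $n$ rows, a roughly balanced target with $k=o(n)$ classes, a bounded number of arbitrary attributes, and $d=n^{\Theta(1)}$ uniformly random $q$-ary attributes. The optimal score, $I^*$ in bits, is assumed to be bounded and to stay away from the entropy of the target. With high probability, their search evaluates $(d/\log n)^{\log_q(n/(kI^*))}$ attribute sets, up to polynomial factors. On pure noise with fixed $k$ this is $d^{(3/2+o(1))\log_q n}$. Our main result is that, if sparse parities with noise are hard to detect, no polynomial-time admissible bounding function saves more than a polynomial factor. We also give an exact algebraic algorithm that runs on pure noise in time $d^{1.49\log_q n}$ with high probability. Under the same assumption and for fixed $k$, it therefore outperforms all of these searches on such data.

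## I. Introduction

A table with input attributes $\mathcal I$ and a target $Y$ poses the **dependency discovery** problem of finding
$$\arg\max\{\hat F_0(\mathcal X;Y):\mathcal X\subseteq\mathcal I\}.$$
Here $\hat F_0$ is the **reliable fraction of information** [2]. It is the plug-in mutual information minus its mean under random permutations of the target column, divided by the entropy of the target.

Mandros, Boley and Vreeken [1] prove that this problem is NP-hard and solve it with the branch-and-bound algorithm OPUS [5]. They replace the earlier bounding function $\bar f_{\rm mon}$ of [2] by the **specialization bound** $\bar f_{\rm spc}$, which is the best score of any refinement of the current partition of the rows. They show that the ratio of the two bounds is unbounded, and their experiments show savings that range from nothing to several hundredfold. See [3] for the journal version.

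How much more can be pruned? If nothing is known about the unused columns, $\bar f_{\rm spc}$ cannot be improved. These columns are known, however, and a bounding function may spend polynomial time on them, for instance on low-order statistics or convex relaxations. Worst-case hardness does not tell us what this could save on a table in which most attributes are simply irrelevant. We know of no analysis of the search cost on such tables, even for the two existing bounds.

We therefore take a table with $n$ rows and a roughly balanced target with $k=o(n)$ classes, and append $d=n^{\Theta(1)}$ uniformly random $q$-ary attributes. Let $I^*$ be the optimal score in bits, and assume that $I^*=O(1)$ and $I^*\le\hat H(Y)-\Omega(1)$. For fixed $k$, this only says that the optimal $\hat F_0$ is bounded away from $1$. Our contributions are as follows.

1. We determine the cost of OPUS up to polynomial factors when the number of non-noise attributes is bounded. With high probability it searches to depth $\log_q(n/I^*)+O(1)$ with $\bar f_{\rm mon}$, and $\log_q k+O(1)$ levels less with $\bar f_{\rm spc}$. On pure noise the latter depth is $\log_q(n^{3/2}/k)+O(\log\log n)$ (Sec. III).
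2. Assuming that sparse parities with noise are hard to detect, we show that **no polynomial-time admissible bounding function improves on this cost by more than a polynomial factor**, with probability arbitrarily close to $1$. The search order is arbitrary, and the search may be told the optimal value. The result extends to bounds that exploit excluded attributes, provided that the branching rule is efficient (Sec. IV).
3. We show that the problem itself is easier than this. An algorithm that is exact on every input runs on pure noise in time $d^{1.49\log_q n}$ with high probability (Sec. V).

The assumption in the second result asserts only superpolynomial hardness. It nevertheless yields the exact exponent of a quasi-polynomial search, and for fixed $k$ on pure noise this exponent exceeds that of the problem.

Several ideas come from earlier work. Collision counts govern keys and exact dependencies in random tables [6], and lower bounds for branch-and-bound on random inputs go back at least to Chvátal [7]. Ruling out efficient certificates by an undetectable planted solution is the approach of [8], [9]. We examine search trees with Knuth's random probes [10], and the algorithm of Sec. V uses the amplification and aggregation technique of [11], [12].

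Sec. II fixes the setting, and Sec. VI discusses what remains open.

## II. Reliable Dependency Discovery

We write $[n]=\{1,\dots,n\}$ and $\log=\log_2$. Attributes and attribute sets are identified with the **labelings** they induce on the rows. We write $(G,\mathcal X)$ for a joint labeling and $V(G)$ for the set of values of $G$. For a uniformly random permutation $\sigma$ of the rows, put
$$\hat m_0(\mathcal X,Y)=\mathbb E_\sigma\hat I(\mathcal X;Y_\sigma),\qquad \hat I_0(\mathcal X)=\hat I(\mathcal X;Y)-\hat m_0(\mathcal X,Y),\qquad I^*=\max_{\mathcal X\subseteq\mathcal I}\hat I_0(\mathcal X).$$
Since $\hat F_0=\hat I_0/\hat H(Y)$, we can measure scores and bounds in bits without changing any pruning decision. The two bounds then read
$$\bar f_{\rm mon}(\mathcal X)=\hat H(Y)-\hat m_0(\mathcal X,Y),\qquad \bar f_{\rm spc}(\mathcal X)=\bar f_{\rm mon}\big((\mathcal X,Y)\big).$$
Both are **admissible**, meaning that $\bar f(\mathcal X)\ge\hat I_0(\mathcal X')$ whenever $\mathcal X\subseteq\mathcal X'\subseteq\mathcal I$. Both are non-increasing under inclusion [1, Prop. 2 and Thm. 6]. We also use that, for all labelings $A$ and $B$ [4, Thm. 7],
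$$\hat m_0(A,B)\le\log\Big(1+\frac{(|V(A)|-1)(|V(B)|-1)}{n-1}\Big).\tag{1}$$

### A. Scores and Collisions

Let $P(G)$ and $Q(G)$ be the numbers of unordered pairs and triples of rows on which $G$ is constant. Let $T(G)=\sum s\log s$, summed over the class sizes $s$ of $G$. Put $\pi=P(Y)/\binom n2$.

**Proposition 1.** *For every labeling $\mathcal X$:*

a) $n\hat I_0(\mathcal X)=T(\mathcal X,Y)-\mathbb E_\sigma T(\mathcal X,Y_\sigma)\le2P(\mathcal X,Y)$;

b) $-2Q(\mathcal X,Y)\le n\hat I_0(\mathcal X)-2\big(P(\mathcal X,Y)-\pi P(\mathcal X)\big)\le2Q(\mathcal X)$;

c) $2(1-\pi)P(\mathcal X)-2Q(\mathcal X)\le n\bar f_{\rm mon}(\mathcal X)\le2P(\mathcal X)$;

d) *if $Y'$ is a function of $Y$, then* $\bar f_{\rm mon}(\mathcal X)\ge\hat H(Y')-\log\big(1+|V(\mathcal X)||V(Y')|/(n-1)\big)$.

*Proof.* We have $n\hat H(Y\mid\mathcal X)=T(\mathcal X)-T(\mathcal X,Y)$. This gives the identity in a), and also
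$$n\bar f_{\rm mon}(\mathcal X)=n\,\mathbb E_\sigma\hat H(Y_\sigma\mid\mathcal X)=T(\mathcal X)-\mathbb E_\sigma T(\mathcal X,Y_\sigma).$$
Every integer $s\ge1$ satisfies $2\binom s2-2\binom s3\le s\log s\le2\binom s2$. The upper bound is $\log s\le s-1$. The lower bound is checked directly for $s\le4$, and its left side is nonpositive for $s\ge5$. Hence $2P-2Q\le T\le2P$. Statements a)–c) now follow from $T\ge0$, $\mathbb E_\sigma P(\mathcal X,Y_\sigma)=\pi P(\mathcal X)$ and $Q(\mathcal X,Y_\sigma)\le Q(\mathcal X)$. For d), use $\hat H(Y_\sigma\mid\mathcal X)\ge\hat H(Y'_\sigma\mid\mathcal X)$ and (1). ∎

### B. Search Algorithms

By OPUS we mean [1, Alg. 1] with approximation factor $\alpha=1$. It expands sets in order of increasing size, and it discards a set only if the bound of some subset is at most the best score found so far. Our lower bound covers two broader classes of algorithms.

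**Definition 1.** An **efficient search** is of one of the following kinds.

- A **subset search** has a polynomial-time bounding function $\bar f$ that is admissible on all tables. It evaluates, in any order, at least those sets all of whose subsets $\mathcal X'$ satisfy $\bar f(\mathcal X')>I^*$.
- A **tree search** has nodes $(\mathcal X,\mathcal Z)$ and root $(\emptyset,\mathcal I)$. From the table and the path to a node, a deterministic polynomial-time procedure computes an attribute $Z\in\mathcal Z$ and an upper bound on $\hat I_0(\mathcal X')$ over $\mathcal X\subseteq\mathcal X'\subseteq\mathcal X\cup\mathcal Z$. The bound must be valid on all tables. If it exceeds $I^*$ and $\mathcal Z\ne\emptyset$, the search visits both children $(\mathcal X\cup\{Z\},\mathcal Z\setminus\{Z\})$ and $(\mathcal X,\mathcal Z\setminus\{Z\})$.

The **cost** of a search is the number of sets evaluated or nodes visited.

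OPUS with any polynomial-time admissible bounding function is a subset search.

### C. Noise Attributes

Fix an integer $q\ge2$ and a constant $b\ge1$.

**Definition 2.** A **base table** has $n$ rows, $d_0\le n^b$ arbitrary attributes, and a target with $k$ classes, where $2\le k=o(n)$. Each class has between $n/(bk)$ and $bn/k$ rows. A **semi-random table** is obtained by appending $d$ **noise attributes**, where $n^{1/b}\le d\le n^b$, with independent uniform entries in $[q]$. It is **pure noise** if $d_0=0$. A **noise set** is a set of noise attributes.

We fix an arbitrary sequence of base tables and let $n\to\infty$. "With high probability" (w.h.p.) means with probability $1-o(1)$. The balance condition gives $\pi=\Theta(1/k)$ and $1-\pi=\Omega(1)$.

Fix also $\varepsilon>0$, and put
$$\theta=\min\{1/\varepsilon,\ \hat H(Y)-\varepsilon\}.$$
We are concerned with tables for which $I^*\le\theta$. Implicit constants may depend on $q$, $b$ and $\varepsilon$.

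There are a constant $k_0$ and a function $Y'$ of $Y$ with at most $k_0$ values such that
$$\hat H(Y')\ge\theta+\varepsilon.\tag{2}$$
Indeed, if $k\le k_0$, take $Y'=Y$. Otherwise merge the classes into $k_0$ groups of at most $2k/k_0$ classes each. Then $\hat H(Y')\ge\log(k_0/(2b))$, which suffices for large $k_0$.

The following lemma is proved in the appendix.

**Lemma 2.** *Let $u=\log^3n$. Let $\delta\in(0,1]$, and let $G$ be a fixed labeling whose classes have size at most $g$. W.h.p., uniformly in $G$ and $\delta$, every noise set $\mathcal X$ of size $t\le2\log_qn$ satisfies the following, where $\Lambda=2g/q^t+u$:*

a) $\big|P(G,\mathcal X)-P(G)/q^t\big|\le\delta P(G)/q^t+\Lambda u/\delta$;

b) $Q(G,\mathcal X)\le2(g/q^t)P(G,\mathcal X)+\Lambda^2u$.

Unless stated otherwise, we use it with $\delta=1/\log n$.

## III. Cost of Branch-and-Bound

The search stops at the level where the bound drops below the optimum. We first estimate the optimum that noise alone produces, and then the bounds.

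**Proposition 3.** *W.h.p. some noise set of size $\log_q(n/k)+O(1)$ has $\hat I_0=\Omega(n^{-1/2}\log^{-2}n)$. On pure noise, w.h.p. $I^*=O(n^{-1/2}\log^2n)$.*

*Proof.* Let $\mathcal X$ be a noise set of size $t$, and put $U=n\hat I_0(\mathcal X)$. The rows of $\mathcal X$ are exchangeable, so $\mathbb EU=0$. Changing one row changes each $T(\mathcal X,Y_\sigma)$ by at most $\log(en)$. By Prop. 1a and McDiarmid's inequality,
$$\Pr[|U|\ge s]\le2\exp\Big(-\frac{s^2}{2n\log^2(en)}\Big).\tag{3}$$

*Upper bound.* There are $e^{O(\log^2n)}$ noise sets of size at most $t=\lceil1.6\log_qn\rceil$. By (3), w.h.p. all of them have $U=O(\sqrt n\log^2n)$. Every larger noise set $\mathcal X'$ contains a set $\mathcal X$ of size $t$. Prop. 1a and Lemma 2a give $n\hat I_0(\mathcal X')\le2P(\mathcal X,Y)=O(n^{0.4})$.

*Lower bound.* Put $\mu=n/(kq^t)$ and $\rho(s)=s(s-1)-s\log s$. Let $R_\sigma$ be the sum of $\rho$ over the class sizes of $(\mathcal X,Y_\sigma)$, and let $R=R_{\rm id}$. Then
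$$U=2\big(P(\mathcal X,Y)-\pi P(\mathcal X)\big)-(R-\mathbb E_\sigma R_\sigma).$$
The events that $\mathcal X$ is constant on a given pair of rows are pairwise independent. Hence $P(\mathcal X,Y)-\pi P(\mathcal X)$ has mean zero and, for $t\ge1$, variance
$$q^{-t}(1-q^{-t})\binom n2\pi(1-\pi)=\Omega(n\mu).$$

Next, delete a row that shares its $(\mathcal X,Y)$-class with $s$ other rows. This changes $R$ by $\rho(s+1)-\rho(s)$, which is zero for $s\le1$ and lies in $[0,2s]$ otherwise. Its square is thus at most $8s(s-1)$. Here $s$ is binomial with mean at most $b\mu$, so the Efron–Stein inequality [15, Thm. 3.1] gives $\operatorname{Var}R\le8nb^2\mu^2$. All $R_\sigma$ have the same distribution. Therefore
$$\|U\|_2\ge\Omega(\sqrt{n\mu})-O(\mu\sqrt n).$$
Choose $t=\log_q(n/k)+O(1)$ so that $\mu$ lies between two sufficiently small positive constants. Then $\mathbb EU^2=\Omega(n)$.

By (3), $\mathbb EU^2=O(n\log^2n)$ and $\mathbb EU^4=O(n^2\log^4n)$. Hölder's inequality yields
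$$2\,\mathbb E\max(U,0)=\mathbb E|U|\ge\frac{(\mathbb EU^2)^{3/2}}{(\mathbb EU^4)^{1/2}}=\Omega\Big(\frac{\sqrt n}{\log^2n}\Big).$$
By the Paley–Zygmund inequality, $U=\Omega(\sqrt n/\log^2n)$ with probability $\Omega(\log^{-6}n)$. There are $\lfloor d/t\rfloor=n^{\Omega(1)}$ disjoint noise sets of size $t$, and their scores are independent. W.h.p. one of them succeeds. ∎

In particular, $I^*\ge n^{-0.55}$ w.h.p. We treat both bounds together, with $\kappa=1$ for $\bar f_{\rm mon}$ and $\kappa=k$ for $\bar f_{\rm spc}$. Define
$$\mu_t=\frac n{\kappa q^t},\qquad\tau_\kappa=\log_q\frac n{\kappa I^*},\qquad N_\kappa=\Big(\frac d{\log n}\Big)^{\tau_\kappa}.$$

**Definition 3.** For constants $c\in(0,1]$ and $C\in\mathbb N$, a sequence $(B_t)$ is **$(c,C)$-persistent** if

- (D) $B_t>\theta$ for $t=\lfloor\log_q(n/\kappa)\rfloor-C$, and
- (S) $B_t\ge c\mu_t$ for all $t$ with $n^{-0.6}\le\mu_t\le c$.

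**Lemma 4.** *Suppose that $n^{-0.55}\le I^*\le\theta$. There is a level $t$ with $\tau_\kappa-O_{c,C}(1)\le t\le1.6\log_qn$ at which every $(c,C)$-persistent sequence satisfies $B_t>I^*$.*

*Proof.* Let $t$ be the largest integer with $c\mu_t>I^*$. Then $t\ge\tau_\kappa-O(1)$ and $\mu_t\ge n^{-0.6}$. If $\mu_t\le c$, use (S). Otherwise $t\le\log_q(n/\kappa)+O(1)$, so the level in (D) is at least $\tau_\kappa-O(1)$, and we use that level. ∎

**Theorem 5.** *W.h.p. the following holds for a semi-random table whenever $I^*\le\theta$. OPUS with $\bar f_{\rm mon}$ ($\kappa=1$) or $\bar f_{\rm spc}$ ($\kappa=k$)*

a) *evaluates every noise set of size at most $\tau_\kappa-O(1)$, and*

b) *evaluates no set of size greater than $\tau_\kappa+d_0+O(1)$.*

*In particular, if $d_0=O(1)$, its cost is $N_\kappa\,n^{\pm O(1)}$.*

*Proof.* Let $G$ be the constant labeling if $\kappa=1$, and let $G=Y$ otherwise. Then $\bar f(\mathcal X)=\bar f_{\rm mon}((G,\mathcal X))$. The classes of $G$ have size at most $bn/\kappa$, and $P(G)=\Theta(n^2/\kappa)$.

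a) Let $B_t$ be the minimum of $\bar f$ over noise sets of size $t$. We show that $(B_t)$ is persistent. Since $|V(G,\mathcal X)|\le\kappa q^t$, Prop. 1d and (2) give $B_t\ge\theta+\varepsilon-\log(1+2k_0q^{-C})$ at the level in (D). This exceeds $\theta$ for large $C$.

In the range of (S), Lemma 2 gives
$$P(G,\mathcal X)=\Theta(n\mu_t),\qquad Q(G,\mathcal X)\le2b\mu_tP(G,\mathcal X)+\log^{O(1)}n.$$
As $1-\pi=\Omega(1)$, Prop. 1c yields (S) for small $c$.

By Lemma 4 and the monotonicity of $\bar f$, every noise set of size at most $\tau_\kappa-O(1)$ has a bound above $I^*$. None of these sets can be discarded.

b) Let $t=\lceil\tau_\kappa\rceil+C'$, so that $\mu_t\le I^*q^{-C'}$. By Prop. 1c and Lemma 2a, every noise set of size $t$ satisfies
$$\bar f(\mathcal X)\le2b\mu_t+n^{-1}\log^{O(1)}n<I^*$$
for a large constant $C'$. By monotonicity, all sets of size at least $t'=t+d_0$ have a bound below $I^*$. Optimal sets thus have size less than $t'$.

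Before OPUS expands a set of size $t'-1$, it has evaluated or discarded every set of size at most $t'-1$. Its current solution is then optimal, and every set of size $t'$ that it generates is pruned.

Finally, for $1\le t\le2\log n$, both $(d/t)^t\le\binom dt$ and $(ed/t)^t\ge\sum_{i\le t}\binom di$ equal $(d/\log n)^tn^{\pm O(1)}$. Changing $t$ or $d$ by $O(1)$ costs a polynomial factor. ∎

For $d_0=O(1)$, the specialization bound thus saves a factor $(d/\log n)^{\log_qk}\,n^{\pm O(1)}$, which is superpolynomial exactly when $k\to\infty$. Combining the theorem with Prop. 3 gives the following.

**Corollary 6.** *On pure noise, w.h.p. OPUS has cost $d^{\log_q(n^{3/2}/\kappa)+O(\log\log n)}$.*

The experiments of [1] show the same level-wise behavior. On *ring* and *twonorm* ($n=7400$, twenty attributes, $q=5$, $k=2$), both bounds explore $60460$ nodes, and this number is exactly $\sum_{i\le6}\binom{20}i$. For the reported optima, $\tau_\kappa$ lies between $5.6$ and $6.4$ in all four cases. These datasets are outside our model, so this is only an illustration.

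## IV. Conditional Optimality of the Specialization Bound

We now show that no efficient search does much better. The noise attributes could conceal a parity that is informative about $Y$. An admissible bound must account for such a parity when it is present. An efficient bound cannot tell whether it is present, so it must also stay large when it is absent.

**Hypothesis (sparse parities with noise).** *There is $\gamma\in(0,1)$ such that for every $c$ there is $j$ with the following property. Let $S$ be a uniformly random $j$-subset of $[D]$. Draw $D^c$ independent samples $(x,\,e\prod_{a\in S}x_a)$, where $x$ is uniform in $\{\pm1\}^D$ and $e$ is an independent sign with mean $\gamma$. Circuits of size $D^c$ distinguish these samples from uniform ones with advantage $o(1)$ as $D\to\infty$.*

This is the usual hardness assumption for sparse noisy parities, in non-uniform decision form. The known algorithms take time $D^{\Omega(j)}$ [11], [12], and this is unavoidable for statistical query algorithms [13].

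Fix $\phi:[q]\to\{-1,0,1\}$ that takes each of the values $\pm1$ exactly $\lfloor q/2\rfloor$ times. Put $\nu=2\lfloor q/2\rfloor/q$ and $J=j+1$.

**Definition 4.** A **planting** is given by sign vectors $\beta^1,\dots,\beta^m\in\{\pm1\}^n$. Fix $m$ disjoint groups of $\lfloor d/m\rfloor$ noise attributes, and choose a uniformly random $J$-subset $\mathcal S_h$ of each group $h$. In row $i$, draw the values $v$ on $\mathcal S_h$ with density
$$1+\gamma\beta^h_i\prod_{a\in\mathcal S_h}\phi(v_a)\tag{4}$$
relative to the uniform distribution, independently over $i$ and $h$. All other noise entries remain independent and uniform. We write $\mathcal S=\bigcup_h\mathcal S_h$.

The planting remains hidden even if one member of each $\mathcal S_h$ is revealed. We need this to handle adaptive branching.

**Lemma 7.** *Assume the hypothesis. For every $c$ there is $j$ such that, for every planting with a constant number of groups, randomized circuits of size $n^c$ distinguish the following with advantage $o(1)$:*

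- *a planted table, together with a uniformly random member $a_h$ of each $\mathcal S_h$;*
- *a semi-random table, together with an independent uniformly random member $a_h$ of each group.*

*Proof.* By a hybrid argument it suffices to treat one group $h$. Take $n$ samples $(x,y)$ in dimension $D=\lfloor d/m\rfloor-1$, and choose a uniformly random position $a_h$ in the group. In row $i$, write $\beta_i^hy$ at position $a_h$ and $x$ at the other positions. Then independently replace each sign $s$ by a value $v\in[q]$, chosen with probability $(1+s\phi(v))/q$.

Uniform samples give uniform entries, independent of $a_h$. Parity samples have density $1+\gamma y\prod_{a\in S}x_a$. They therefore give (4), with $\mathcal S_h$ consisting of $a_h$ and the positions of $S$. Given the table and $\mathcal S_h$, the position $a_h$ is uniform in $\mathcal S_h$.

The base table can be hard-wired into the circuit. By averaging, so can the other groups and all coins. For large $n$ we have $D\ge n^{1/(2b)}$, so the circuit has size $D^{c'}$, where $c'$ depends only on $c$ and $b$. Apply the hypothesis with $c'$. ∎

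In the rest of this section, $\kappa=k$.

**Lemma 8.** *For every $j$ there are constants $c$, $C$ and two plantings with constant numbers of groups such that w.h.p. the following holds for all noise sets $\mathcal X$ disjoint from $\mathcal S$, where $t=|\mathcal X|$.*

a) *In the first planting, $\hat I_0(\mathcal X\cup\mathcal S)\ge\theta+\varepsilon/2$ if $t=\lfloor\log_q(n/k)\rfloor-C$.*

b) *In the second planting, $\hat I_0(\mathcal X\cup\mathcal S)\ge2c\mu_t$ if $n^{-0.6}\le\mu_t\le c$.*

*Proof.* a) For each of the $k_0$ possible values $y$ of $Y'$, use $r$ groups in which $\beta_i=1$ if and only if $Y'(i)=y$. In each group, $\prod_{a\in\mathcal S_h}\phi(v_a)$ lies in $[-1,1]$ and has mean $\gamma\nu^J\beta_i$. By Hoeffding's inequality, the sum of these $r$ products has the sign of $\beta_i$ except with probability $\exp(-r\gamma^2\nu^{2J}/2)$.

For a large constant $r$, w.h.p. $Y'$ can therefore be decoded from $\mathcal S$ on all but an arbitrarily small constant fraction of the rows. Fano's inequality, applied to the empirical distribution, gives $\hat H(Y'\mid\mathcal S)\le\varepsilon/4$. By (2),
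$$\hat I(\mathcal X\cup\mathcal S;Y)\ge\hat I(\mathcal S;Y')\ge\theta+3\varepsilon/4.$$
By (1), $\hat m_0(\mathcal X\cup\mathcal S,Y)\le\log(1+2q^{|\mathcal S|-C})$. This is at most $\varepsilon/4$ for large $C$.

b) Use one group, with $\beta_i=1$ on $\lfloor k/2\rfloor$ of the classes and $\beta_i=-1$ on the others. By the balance condition, the mean $\bar\beta$ satisfies $1-\bar\beta^2=\Omega(1)$.

Put $\xi=\gamma^2\nu^J$. By (4), rows $i$ and $i'$ agree on $\mathcal S$ with probability $q^{-J}(1+\xi\beta_i\beta_{i'})$. Rows of the same class have the same sign. Hence w.h.p.
$$P(Y,\mathcal S)=(1+\xi+o(1))\,\pi\binom n2q^{-J},\qquad P(\mathcal S)=(1+\xi\bar\beta^2+o(1))\binom n2q^{-J}.$$
This follows from Chebyshev's inequality, since the variances are $O(n^3/k^2)$ and $O(n^3)$.

Now condition on the columns $\mathcal S$. The other noise attributes are still uniform, so Lemma 2 applies to them with $G=(Y,\mathcal S)$ and with $G=\mathcal S$. As $n\mu_t\ge n^{0.4}$, it gives
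$$P(Y,\mathcal S,\mathcal X)=(1+o(1))\frac{P(Y,\mathcal S)}{q^t},\qquad P(\mathcal S,\mathcal X)=(1+o(1))\frac{P(\mathcal S)}{q^t},$$
and $Q(Y,\mathcal S,\mathcal X)\le(2b\mu_t+o(1))P(Y,\mathcal S,\mathcal X)$. By Prop. 1b,
$$n\hat I_0(\mathcal X\cup\mathcal S)\ge2\pi\binom n2q^{-J-t}\Big((1+\xi)(1-2b\mu_t)-1-\xi\bar\beta^2-o(1)\Big).$$
If $\mu_t\le\xi(1-\bar\beta^2)/(8b)$, the bracket is at least $\xi(1-\bar\beta^2)/2-o(1)$. The right side is then $\Omega(n\mu_t)$, and a sufficiently small $c$ completes the proof. ∎

We can now prove the main result.

**Theorem 9.** *Assume the hypothesis. For every efficient search and every $\varepsilon>0$ there is a constant $K$ such that, for large $n$, the following holds with probability at least $1-\varepsilon$. If the semi-random table has $I^*\le\theta$, then the search has cost at least $N_k/n^K$.*

*Proof.* We first define a random probe of the search. Let $\eta\in(0,1)$ be a constant chosen below, and put $t_{\max}=\lfloor2\log_qn\rfloor$ and $w=\lfloor\eta d/t_{\max}\rfloor$. Draw $r$ uniformly from $[w]^{t_{\max}}$.

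The probe inspects noise attributes in $t_{\max}$ rounds of $w$ attributes each. In round $i$ it includes the $r_i$-th attribute and excludes the others. Let $\mathcal X_t$ be the set included after $t$ rounds. Let $\mathcal E$ be the set of all inspected noise attributes, so that $|\mathcal E|\le\eta d$.

- For a subset search, the attributes are inspected in a fixed order, and $B_t=\min_{\mathcal X'\subseteq\mathcal X_t}\bar f(\mathcal X')$. This takes at most $2^{t_{\max}}\le n^2$ evaluations.
- For a tree search, the probe follows the branching rule from the root. It ignores pruning and excludes every base attribute that it meets. Here $B_t$ is the least bound on the path up to the end of round $t$.

The probe has three properties.

1. It is computed by circuits of size $n^{O(1)}$, with an exponent that does not depend on $\eta$.
2. If $B_t>I^*$, the search reaches the set or node at the end of round $t$. The $w^t$ prefixes of $r$ lead to distinct sets or nodes.
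3. For every noise set $\mathcal S$ disjoint from $\mathcal E$, admissibility gives $B_t\ge\hat I_0(\mathcal X_t\cup\mathcal S)$.

Choose $j$ from Lemma 7 for a circuit size that suffices to run the probe and compare its outputs with hard-wired thresholds. Then take $c$, $C$ and the two plantings from Lemma 8.

*The probe misses the planted attributes.* Consider either planting, with $m$ groups. On a semi-random table, an independent member $a_h$ of group $h$ lies in $\mathcal E$ with probability at most $2\eta m$. By Lemma 7, on the planted table this probability is at most $2\eta m+o(1)$. Since $a_h$ is uniform in $\mathcal S_h$,
$$\Pr[\mathcal S\cap\mathcal E\ne\emptyset]\le\sum_hJ\Pr[a_h\in\mathcal E]\le2\eta m^2J+o(1).$$
Choose $\eta$ so that this is at most $\varepsilon/8$ for both plantings.

*The bounds are persistent.* By property 3 and Lemma 8, the probe satisfies (D) on the first planted table, except with probability $\varepsilon/8+o(1)$. Likewise it satisfies (S) on the second, at all relevant levels simultaneously. Both conditions hold with slack, so they can be tested with rational thresholds.

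Lemma 7 transfers each test to the semi-random table. There, $(B_t)$ is $(c,C)$-persistent except with probability $\varepsilon/4+o(1)$ over the table and $r$. By Markov's inequality, with probability at least $1-\varepsilon/2-o(1)$ the table is such that at least half of all $r$ give a persistent sequence.

*Counting.* Fix such a table with $n^{-0.55}\le I^*\le\theta$. The first of these inequalities holds w.h.p. by Prop. 3. Lemma 4 supplies one level $t\ge\tau_k-O(1)$ at which at least half of all $r$ have $B_t>I^*$. By property 2, the cost is at least
$$\frac{w^t}2\ge\frac12\Big(\frac d{\log n}\Big)^t\Big(\frac\eta4\Big)^{2\log n}\ge\frac{N_k}{n^{O(1)}}.\qquad∎$$

For $d_0=O(1)$, Theorems 5 and 9 match up to polynomial factors. Under the hypothesis, OPUS with $\bar f_{\rm spc}$ is then optimal among efficient searches up to such factors, whereas OPUS with $\bar f_{\rm mon}$ is not when $k\to\infty$.

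## V. Search beyond Branch-and-Bound

On pure noise with fixed $k$, Theorem 9 forces a cost of $d^{(3/2-o(1))\log_qn}$. We now beat this by certifying many unrelated sets at once.

We use Le Gall's theorem [14] that an $M\times M^{0.3}$ matrix and an $M^{0.3}\times M$ matrix can be multiplied with $M^{2+o(1)}$ arithmetic operations, and we fix an algorithm with exponent $2.001$. Time counts arithmetic operations. As in [1], evaluating and comparing scores is charged polynomial cost.

**Theorem 10.** *There is a deterministic algorithm that maximizes $\hat F_0$ on every table and that w.h.p. runs on pure noise in time $d^{1.49\log_qn}$.*

*Proof.* Put $L=\log_qn$, $t_1=\lceil1.48L\rceil$ and $t_2=\lceil1.501L\rceil$. For a set $\mathcal X$ of size $t$, define
$$\Delta_1(\mathcal X)=P(\mathcal X)-\binom n2q^{-t},\qquad\Delta_2(\mathcal X)=P(\mathcal X,Y)-\pi\binom n2q^{-t}.$$
The algorithm finds the best set $\mathcal X^*$ of size at most $t_1$ by enumeration. It then tries to verify that

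1. $n\hat I_0(\mathcal X^*)\ge6n^{0.499}$;
2. $Q(\mathcal X)\le n^{0.47}$ for all sets of size $t_1$;
3. $|\Delta_1(\mathcal X)|,|\Delta_2(\mathcal X)|\le n^{0.47}$ for all sets with $t_1<|\mathcal X|\le t_2$.

If the verification succeeds, it returns $\mathcal X^*$. If it fails, or if $n$ or $d$ is below a suitable constant, it searches exhaustively.

*Correctness.* Suppose that the three conditions hold. The count $Q$ is non-increasing under inclusion. So for $t_1<|\mathcal X|\le t_2$, Prop. 1b gives
$$n\hat I_0(\mathcal X)\le2\Delta_2(\mathcal X)-2\pi\Delta_1(\mathcal X)+2Q(\mathcal X)\le6n^{0.47}.$$
Any larger set $\mathcal X'$ contains a set $\mathcal X$ of size $t_2$, and Prop. 1a gives
$$n\hat I_0(\mathcal X')\le2P(\mathcal X,Y)\le n^{0.499}+2n^{0.47}.$$
By condition 1, $\mathcal X^*$ is optimal.

*Behavior on pure noise.* Condition 1 holds w.h.p. by Prop. 3. Apply Lemma 2 with $\delta=n^{-0.26}$, once with constant $G$ and once with $G=Y$. It gives condition 2, and it gives a stronger form of condition 3:
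$$|\Delta_1(\mathcal X)|,\ |\Delta_2(\mathcal X)|\le n^{0.27}\qquad(t_1<|\mathcal X|\le t_2).\tag{5}$$
Conditions 1 and 2 are checked in time $d^{(1.48+o(1))L}$. It remains to check condition 3 quickly, using the slack in (5).

*Fast verification.* Fix a size $t$, one of the two statistics $\Delta$, and a position $a\in[d]$. Form two lists: all $\lfloor t/2\rfloor$-subsets $\mathcal X_1$ of $[a]$, and all $\lceil t/2\rceil$-subsets $\mathcal X_2$ of $[d]\setminus[a]$. Every $t$-set is a disjoint union $\mathcal X_1\cup\mathcal X_2$ for some $a$.

Two rows agree on this union exactly when they agree on both parts. Hence
$$q^t\Delta(\mathcal X_1\cup\mathcal X_2)=\langle x(\mathcal X_1),y(\mathcal X_2)\rangle$$
for explicit integer vectors of length at most $n^2$. These have one coordinate for each pair of rows, and one more for the subtracted mean.

Let $p$ be the largest even integer with $p\le0.1\log_qd$, and let $h=\lfloor n^{0.1p}\rfloor$. Then $n^{2p}\le d^{0.2L}$ and $h=d^{(0.01-o(1))L}$. Split each list into blocks of at most $h$ sets. Padding with empty blocks, we may take both lists to have
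$$M=\lceil d^{\lceil t_2/2\rceil}/h\rceil=d^{(0.7405+o(1))L}$$
blocks. For blocks $A$ and $B$,
$$q^{tp}\sum_{\mathcal X_1\in A,\ \mathcal X_2\in B}\Delta(\mathcal X_1\cup\mathcal X_2)^p=\Big\langle\sum_{\mathcal X_1\in A}x(\mathcal X_1)^{\otimes p},\ \sum_{\mathcal X_2\in B}y(\mathcal X_2)^{\otimes p}\Big\rangle.$$
We accept if every sum $\sum\Delta^p$ on the left is at most $n^{0.47p}$. Since $p$ is even, acceptance implies condition 3. Under (5), each sum is at most $h^2n^{0.27p}\le n^{0.47p}$, so we do accept.

The aggregated vectors are built in time $d^{(0.9505+o(1))L}$, and their length is at most $d^{0.2L}\le M^{0.3}$. All $M^2$ inner products thus come from one matrix product, which takes $O(M^{2.001})=O(d^{1.482L})$ operations. There are only $O(d\log n)$ choices of $t$, $\Delta$ and $a$, and the time bound follows. ∎

## VI. Conclusion

We determined the cost of branch-and-bound for reliable dependencies on semi-random tables with a roughly balanced target, boundedly many non-noise attributes, and $I^*\le\theta$. The specialization bound saves $\log_qk+O(1)$ levels over the earlier bound. If sparse noisy parities are hard to detect, no efficient bound saves more than a further polynomial factor. The algebraic algorithm shows that, on pure noise, a superpolynomial gain is available outside this framework. Its exponent is meant to establish the separation, and we do not propose it as a practical method.

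The optimality result is conditional, and it leaves three cases open. The first is strongly unbalanced targets. The second is targets with many classes for which $I^*$ is unbounded. The third is searches that combine node-dependent bounds with a branching rule that depends on the whole search history. It also remains open what the best exponent is for arbitrary exact algorithms on pure noise.

## References

[1] P. Mandros, M. Boley, and J. Vreeken, "Discovering reliable dependencies from data: Hardness and improved algorithms," *ICDM*, 2018. arXiv:1809.05467.

[2] P. Mandros, M. Boley, and J. Vreeken, "Discovering reliable approximate functional dependencies," *KDD*, 2017.

[3] P. Mandros, M. Boley, and J. Vreeken, "Discovering dependencies with reliable mutual information," *Knowl. Inf. Syst.*, 2020.

[4] N. X. Vinh, J. Epps, and J. Bailey, "Information theoretic measures for clusterings comparison: Variants, properties, normalization and correction for chance," *JMLR*, 2010.

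[5] G. I. Webb, "OPUS: An efficient admissible algorithm for unordered search," *JAIR*, 1995.

[6] J. Demetrovics, G. O. H. Katona, D. Miklós, O. Seleznjev, and B. Thalheim, "Asymptotic properties of keys and functional dependencies in random databases," *Theor. Comput. Sci.*, 1998.

[7] V. Chvátal, "Hard knapsack problems," *Oper. Res.*, 1980.

[8] U. Feige, "Relations between average case complexity and approximation complexity," *STOC*, 2002.

[9] A. S. Bandeira, D. Kunisky, and A. S. Wein, "Computational hardness of certifying bounds on constrained PCA problems," *ITCS*, 2020.

[10] D. E. Knuth, "Estimating the efficiency of backtrack programs," *Math. Comp.*, 1975.

[11] G. Valiant, "Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem," *J. ACM*, 2015.

[12] M. Karppa, P. Kaski, and J. Kohonen, "A faster subquadratic algorithm for finding outlier correlations," *ACM Trans. Algorithms*, 2018.

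[13] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich, "Weakly learning DNF and characterizing statistical query learning using Fourier analysis," *STOC*, 1994.

[14] F. Le Gall, "Faster algorithms for rectangular matrix multiplication," *FOCS*, 2012.

[15] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

## Appendix

We prove Lemma 2. Let $Z_1,\dots,Z_n\in[0,\Lambda]$ be adapted random variables with conditional means $e_i$, and let $0<\delta\le1$. Since $e^x\le1+x+x^2$ for $|x|\le1$, both choices of sign make
$$\exp\Big(\pm\frac\delta\Lambda\sum_{i\le s}(Z_i-e_i)-\frac{\delta^2}\Lambda\sum_{i\le s}e_i\Big)$$
a supermartingale in $s$. By Markov's inequality, with probability at least $1-2e^{-u}$,
$$\Big|\sum_iZ_i-\sum_ie_i\Big|\le\delta\sum_ie_i+\frac{\Lambda u}\delta.\tag{6}$$

Fix a noise set $\mathcal X$ of size $t$. Its rows are independent and uniform over $q^t\le n^2$ values. The size of each of the at most $n^3$ possible classes of $(G,\mathcal X)$ is a sum of independent indicators with total mean at most $g/q^t$. Apply (6) with range $1$ and $\delta=1$. Except with probability $2n^3e^{-u}$, every class has size at most $\Lambda=2g/q^t+u$.

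Now expose the rows in order. Let $Z_i$ be the number of earlier rows that agree with row $i$ on $(G,\mathcal X)$, and set $Z_i=0$ once some class among the earlier rows exceeds size $\Lambda$. Until that happens, $e_i$ equals $q^{-t}$ times the number of earlier rows in the $G$-class of row $i$. If it never happens, then $\sum_iZ_i=P(G,\mathcal X)$ and $\sum_ie_i=P(G)/q^t$. Thus (6) gives a).

For b), apply (6) with $\delta=1$ to the variables $\binom{Z_i}2\in[0,\Lambda^2]$, whose sum is $Q(G,\mathcal X)$ on the same event. The $i$-th conditional mean is $q^{-t}$ times the number of pairs of earlier rows in the $G$-class of row $i$ that agree on $\mathcal X$. Each such pair is counted for at most $g$ rows. The conditional means therefore sum to at most $(g/q^t)P(G,\mathcal X)$, which gives b).

The failure probability for one set is $O(n^3e^{-\log^3n})$, and there are $e^{O(\log^2n)}$ noise sets of size at most $2\log_qn$. A union bound completes the proof. ∎
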